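# Convex Multicategory Discrimination Is Almost Always Piecewise-Linear When Features Outnumber Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition of $R^n$ into $k\ge2$ convex cells is regular if it is generated by the maximum of $k$ affine functions. These are the classifiers computed by the linear program of Bennett and Mangasarian. It is shown that the convex partitions whose wall normals have rank $k-1-\delta$ form a family of dimension at most $(n+1)(k-1)-1-\delta(n-k)$, and that those with $\delta=0$ are nested regular partitions. Hence the family of all convex partitions has dimension exactly $(n+1)(k-1)-1$ when $n\ge k$, and its nonregular members have smaller dimension when $n>k$. The threshold is sharp up to an additive constant: for $2\le n\le k-6$ the regular partitions have the smaller dimension. A zero-one law follows. Fix $n$ and $k$, and draw $m$ independent points from a density that is bounded away from zero on some ball. As $m\to\infty$, the fraction of their convexly separable labelings that the linear program separates tends in probability to one if $n>k$, and to zero if $2\le n\le k-6$.

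## 1 Introduction

Let $\mathcal A^1,\ldots,\mathcal A^k$, $k\ge2$, be disjoint nonempty finite sets in $R^n$. Bennett and Mangasarian [4] gave a single linear program whose minimum is zero exactly when the sets are piecewise-linear separable, that is, when some $w^i\in R^n$ and $\gamma^i\in R$ satisfy

$$xw^i-\gamma^i>xw^j-\gamma^j,\qquad x\in\mathcal A^i,\ j\ne i.\tag{1}$$

Their "whirlwind" example shows that pairwise linear separability does not imply (1). Pairwise separating planes, however, can leave part of the space unassigned, whereas a solution of (1) divides all of $R^n$ into $k$ convex regions. We ask how much is lost by using the linear program instead of searching over *all* classifiers with convex regions. The answer changes abruptly when the number of features passes the number of classes.

The closest earlier work is that of León and Ziegler [9]. They showed that the convex partitions of $R^n$ into $k$ cells form a finite union of semialgebraic sets, whose dimension we denote by $D(n,k)$. For $n\ge2$ the regular partitions, also known as power diagrams, have dimension [9, Theorem 6.2]

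$$d(n,k)=(n+1)(k-1)-1.\tag{2}$$

They found $D(2,k)=4k-7$ for $k\ge3$ [9, Theorem 6.1] and conjectured that $D(3,k)=d(3,k)$. For $n\ge3$, *simple* partitions are regular by results of Whiteley and Rybnikov [12]. This gives no upper bound on $D(n,k)$, since a convex partition need not be a limit of simple ones. Borgwardt and Frongillo [7] test a given cell complex for regularity, and Alon and Onn [2] count pairwise separable labelings.

Our principal result, Theorem 3.3, assumes neither simplicity nor that cells meet face to face. It bounds the dimension of the family of partitions whose wall normals have rank $k-1-\delta$ by

$$d(n,k)-\delta(n-k).\tag{3}$$

This determines $D(n,k)$ for all $n\ge k$. Together with a classification of the case $\delta=0$, it shows that almost every convex partition is regular when $n>k$. An example, Theorem 3.4, shows that almost none is when $2\le n\le k-6$. Thus the equality conjectured in [9] for three dimensions fails there for $k\ge9$, but holds whenever $n\ge k$.

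Several ideas have antecedents. We linearize Prékopa's theorem [11] in the manner of Bobkov and Ledoux [5]. Second variations of Gaussian measure also reduce dimension in the work of Milman and Neeman [10] on minimizing clusters. The inequality $\delta\ge0$ and its equality case are analogues of Tarsi's lemma and the tree structure of its extremal formulas [1]. Descending through faces to avoid a few prescribed elements is a device from the theory of polytopes with few vertices [8].

Section 2 bounds the number of independent parallel motions of the walls. Section 3 passes from parallel motions to arbitrary deformations and proves (3). Section 4 gives the consequences for the linear program.

As to notation, $|x|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $V^*$ is the dual of a finite-dimensional real space $V$. Two functionals are *parallel* if they are proportional. A cone is *pointed* if it contains no line. We use standard facts on semialgebraic sets from [6]: such sets have finite smooth stratifications, their dimension does not increase under semialgebraic maps, and it is preserved by injective semialgebraic maps and by Zariski closure.

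## 2 Convex Separation and Parallel Motions of Walls

We first define the classifiers to be compared.

**Definition 2.1 (Convex Separability)** *A convex partition of a space is a list $\mathcal P=(P^1,\ldots,P^k)$ of closed convex sets, called cells, that cover the space and have nonempty, pairwise disjoint interiors. It separates the sets $\mathcal A^i$ if $\mathcal A^i\subset\operatorname{int}P^i$ for all $i$. The sets are then convexly separable.*

*To split a cell $T$ is to replace it by the sets*

$$\{x\in T\mid g^i(x)=\max_j g^j(x)\},\qquad i=1,\ldots,p,$$

*where $p\ge2$, the $g^i$ are distinct affine functions, and each set has nonempty interior. A partition is regular if it arises from the whole space by one split, and nested if it arises by any number of successive splits.*

Thus (1) says that a regular partition separates the sets.

Two cells are *adjacent* if their intersection has codimension one, and this intersection is then a *wall*. Its *wall function* $\ell^{ij}=-\ell^{ji}$ is an affine function that vanishes on the wall and is positive inside $P^i$. It is unique up to a positive factor.

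Each cell is the intersection of halfspaces separating it from the others, and so is a polyhedron. Each facet is covered by other cells, and so is the union of the walls contained in it. Hence

$$P^i=\{x\mid \ell^{ij}(x)\ge0\text{ for all }j\text{ adjacent to }i\}.\tag{4}$$

A relative interior point of a wall lies in exactly two cells.

**Remark 2.1** *Normalize the coefficient vectors of the wall functions to unit length. By (4), the partitions with a given adjacency graph are identified with a semialgebraic set of tuples of such vectors. As in [9], the dimension of a family of partitions is its largest dimension over all adjacency graphs.*

Until Theorem 3.3 we consider *conic* partitions of a space $V$. These have $K$ cells, all cones with apex $0$, and their wall functions are linear. Let $E$ be the set of walls, and choose one wall function $\ell_e$ for each $e\in E$. The *rank* and the *deficiency* are

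$$\rho=\dim\operatorname{span}\{\ell_e\mid e\in E\},\qquad \delta=K-1-\rho.$$

The partition is *essential* if $\rho=\dim V$. By (4), any conic partition becomes essential on factoring out the common kernel of its wall functions.

For $x\in V$, let $I(x)$ index the cells containing $x$, let $E(x)$ be the set of walls containing $x$, and put

$$F(x)=\bigcap_{i\in I(x)}P^i,\qquad N(x)=\bigcap_{e\in E(x)}\ker\ell_e .$$

The tangent cones $P^i+Rx$, $i\in I(x)$, form the *local partition* $\mathcal P_x$. It agrees with $\mathcal P$ near $x$, so its cells have the same adjacencies and wall functions as in $\mathcal P$. For small $\varepsilon>0$ we have $(\mathcal P_x)_y=\mathcal P_{x+\varepsilon y}$.

In an essential partition, call $x$ a *node* if $\dim N(x)=1$. Call a subspace $B$ *saturated* if $F(y)\subset B$ for all $y\in B$.

**Lemma 2.1 (Faces and Nodes)** *Let $\mathcal P$ be an essential conic partition with $K\ge2$.*

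*(a) $F(x)$ is contained in $N(x)$ and is a neighborhood of $x$ there. If $x$ lies in a face $G$ of an intersection of cells, then $F(x)\subset G$.*

*(b) If $x\ne0$, then some cell misses $x$, and $-x\notin F(x)$.*

*(c) A pointed intersection of cells is generated by nodes. The lineality space of any intersection of cells is saturated.*

*(d) If $B$ is a minimal nonzero saturated subspace, then each $F(y)$, $y\in B$, is generated by nodes. In particular, nodes positively span $B$.*

**Proof.** (a) The functions $\ell_e$, $e\in E(x)$, vanish on $F(x)$. Conversely, every cell of $\mathcal P_x$ contains $N(x)$ by (4), and $\mathcal P_x$ agrees with $\mathcal P$ near $x$. The second assertion follows because $x$ is in the relative interior of $F(x)$.

(b) If all cells contain $x$, then $x\in N(x)=\{0\}$. If $-x\in F(x)$, the cells containing $x$ equal their tangent cones. They then cover $V$, so again all cells contain $x$.

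(c) Apply (a) to the extreme rays and to the lineality space.

(d) For nonzero $y\in B$, the lineality space of $F(y)$ is a saturated subspace of $B$ that misses $y$. It is therefore zero, and (c) applies. □

We now move the walls without turning them.

**Definition 2.2 (Parallel Motion)** *A short relation is an identity $\sum c_e\ell_e=0$ with at most three nonzero coefficients. For $H\subset E$, let $L(H)$ consist of the $s\in R^H$ such that $\sum c_es_e=0$ for every short relation supported in $H$. The elements of $L(E)$ are the parallel motions of $\mathcal P$.*

Each $v\in V$ gives a parallel motion $s_e=\ell_e(v)$, called a *translation*.

**Theorem 2.1 (Bound on Parallel Motions)** *Let $\mathcal P$ be a conic partition and let $U$ be a nonempty compact convex set. The parallel motions that vanish on all walls meeting $U$ form a space of dimension at most the number of cells disjoint from $U$.*

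**Proof.** Give $V$ a Euclidean norm and scale the $\ell_e$ to unit length. For $M>0$, let $\mu$ be volume and $\sigma$ be area on the walls, both weighted by

$$\exp\left(-\tfrac12|x|^2-M\operatorname{dist}(x,U)\right).$$

For a parallel motion $s$, write $s^{ij}=\pm s_e$ when $\ell^{ij}=\pm\ell_e$, and define

$$P^i(t)=\{x\mid\ell^{ij}(x)+ts^{ij}\ge0\text{ for all }j\text{ adjacent to }i\}.$$

The two-term relations give all walls in one facet the same speed. Hence, for bounded continuous $\varphi$,

$$\int_{P^i(t)}\varphi\,d\mu=\int_{P^i}\varphi\,d\mu+t\,b_i(\varphi)+o(t),\qquad b_i(\varphi)=\sum_js^{ij}\int_{P^i\cap P^j}\varphi\,d\sigma .\tag{5}$$

Put $v_i=b_i(1)$. Then $\sum_iv_i=0$.

*Step 1. The moved cells cover space to second order.* If the functions of a set $H$ of walls have rank at most two, all relations among them are generated by short ones. So there is a vector $y_H$ with $\ell_e(y_H)=s_e$ for $e\in H$. Choose $C$ larger than all $|y_H|$ and all $|s_e|$.

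Given $x$, let $H=\{e\mid|\ell_e(x)|\le C|t|\}$. If $H$ has rank at most two, then $\ell_e(x)+ts_e$ and $\ell_e(x+ty_H)$ have the same sign for every $e\in E$, so $x$ lies in some $P^i(t)$. Otherwise $x$ lies in three slabs of width $2C|t|$ with independent normals. Therefore

$$\sum_i\mu(P^i(t))\ge\sum_i\mu(P^i)-O(|t|^3).\tag{6}$$

*Step 2. An inequality for test functions.* Let each $\varphi_i$ be a constant plus a smooth function of compact support, with $\int_{P^i}\varphi_i\,d\mu=-v_i$. We claim that

$$\sum_i b_i(\varphi_i)\le\sum_i\int_{P^i}|\nabla\varphi_i|^2d\mu.\tag{7}$$

Fix $\varepsilon>0$ and put $\alpha_i=|\nabla\varphi_i|^2+\varepsilon$. The Hessian in $(x,t)$ of $\frac12|x|^2-t\varphi_i+t^2\alpha_i$ is uniformly positive definite at $t=0$, and hence for small $|t|$. Also, the set $\{(x,t)\mid x\in P^i(t)\}$ is convex. Prékopa's theorem [11] states that marginals of log-concave functions are log-concave. Thus

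$$G_i(t)=\int_{P^i(t)}\exp(t\varphi_i-t^2\alpha_i)\,d\mu$$

is log-concave near zero. By (5), $G_i'(0)=0$, so $G_i(t)\le\mu(P^i)$. Using $\exp z\ge1+z$ and (5), we obtain

$$\mu(P^i(t))\le\mu(P^i)+tv_i+t^2\left(\int_{P^i}\alpha_i\,d\mu-b_i(\varphi_i)\right)+o(t^2).$$

Sum over $i$, compare with (6), and let $t\to0$ and then $\varepsilon\to0$. This proves (7).

*Step 3. Concentration near $U$.* We may assume that some wall misses $U$. For each such wall $e$, let $d_e>0$ be its distance from $U$, and put $\eta=\frac16\min d_e$. Fix a smooth function $\beta_e\ge0$ that is positive at a relative interior point of $e$, and whose support is compact, meets no other wall, and lies in the set where $|\operatorname{dist}(x,U)-d_e|\le\eta$. Below, $C$ denotes positive constants independent of $M$.

Suppose the theorem fails. For every $M$ there is then a nonzero parallel motion $s$, vanishing on the walls that meet $U$, with $v_l=0$ for every cell $P^l$ disjoint from $U$. Scale it so that

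$$\max_e|s_e|\exp(-Md_e/2)=1.$$

Let the maximum occur at $e=P^i\cap P^j$, with $s^{ij}>0$. Put $\psi_i=\exp(M(d_e/2-3\eta))\beta_e$, and $\psi_l=0$ for $l\ne i$. Apply (7) to

$$\varphi_l=\psi_l-\kappa_l,\qquad \kappa_l=\frac{v_l+\int_{P^l}\psi_l\,d\mu}{\mu(P^l)}.$$

The left side of (7) equals $b_i(\psi_i)-\sum_l\kappa_lv_l$, where $b_i(\psi_i)\ge C^{-1}\exp(-4M\eta)$.

Both $|v_l|$ and $\int\psi_l\,d\mu$ are at most $C\exp(-3M\eta)$. If $v_l\ne0$, then $P^l$ meets $U$, so $\mu(P^l)\ge C^{-1}\exp(-M\eta)$. Thus $|\sum_l\kappa_lv_l|\le C\exp(-5M\eta)$. The right side of (7) is also at most $C\exp(-5M\eta)$. For large $M$ this is a contradiction. □

Let $c(\mathcal P,y)$ be the number of cells missing $y$, and let $f(\mathcal P,y)$ be the dimension of the space of parallel motions vanishing on $E(y)$. Put

$$\theta(\mathcal P)=K-1-\dim L(E).$$

**Corollary 2.1 (Monotonicity under Localization)** *For every conic partition and every $y$:*

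*(a) $f(\mathcal P,y)\le c(\mathcal P,y)$ and $0\le\theta(\mathcal P_y)\le\theta(\mathcal P)\le\delta$.*

*(b) If $f(\mathcal P_x,y)<c(\mathcal P_x,y)$ for some $x$, then $\theta(\mathcal P_y)<\theta(\mathcal P)$.*

**Proof.** Theorem 2.1 with $U=\{y\}$ gives the first inequality. Taking $y$ inside a cell gives $\theta\ge0$, and the translations give $\theta\le\delta$. Monotonicity follows from

$$\dim L(E)\le\dim L(E(y))+f(\mathcal P,y).\tag{8}$$

For (b), subdivide the segment $U=[y,x]$ at points $y=x_0,\ldots,x_p=x$ so that $I$ is constant on each open piece. The cells of $\mathcal P_{x_q}$ containing $y$ are indexed by $I(x_{q-1})\cap I(x_q)$.

Consider motions vanishing on $E(x_{q-1})$. By (a) applied to $\mathcal P_{x_q}$, making them vanish on $E(x_q)$ imposes at most $|I(x_q)\setminus I(x_{q-1})|$ conditions. By hypothesis it imposes fewer when $q=p$. By convexity, no cell is counted twice and no counted cell contains $y$.

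The motions that remain vanish on all walls meeting $U$, so Theorem 2.1 bounds their dimension by the number of cells missing $U$. Adding gives $f(\mathcal P,y)<c(\mathcal P,y)$, and (8) applies. □

## 3 The Dimension of the Family of Convex Partitions

We begin with the partitions of largest possible rank.

**Theorem 3.1 (Partitions of Deficiency Zero)** *Every conic partition with $\delta=0$ is nested, with all splits given by linear functions.*

**Proof.** We use induction on $K$, and may assume that $\mathcal P$ is essential and $K\ge2$.

The local partition at a node missed by $c$ cells has deficiency $1-c$, which must be nonnegative. So each node is missed by exactly one cell. Nodes missed by the same cell lie on one ray, by Lemma 2.1(a),(b).

By Lemma 2.1(d), the nodes of a minimal nonzero saturated subspace have a positive dependence. Take a minimal one and scale it to

$$u_1+\cdots+u_p=0.$$

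Here $p\ge2$, and any $p-1$ of the $u_j$ are independent. Number the cells so that $P^j$ misses $u_j$. Every cell $P^i$ with $i>p$ contains $B=\operatorname{span}\{u_j\}$.

Let $y=-u_1=u_2+\cdots+u_p$. Only $P^2,\ldots,P^p$ can miss $y$. The cone $F(y)$ is generated by nodes, and each of them must be a multiple of some $u_j$ with $j\notin I(y)$. By independence, all of $P^2,\ldots,P^p$ miss $y$. Thus $\mathcal P_y$ consists of the cells $P^i$, $i>p$, and

$$T=P^1+Ru_1=P^1\cup\cdots\cup P^p.$$

By symmetry, $T=P^i+Ru_i$ for each $i\le p$. Translations by $N(y)$ vanish on $E(y)$, so $\dim N(y)\le p-1$ by Corollary 2.1. Hence $\mathcal P_y$ has deficiency zero and is nested. It remains to show that $P^1,\ldots,P^p$ form a split of $T$.

Call a wall *inner* if it lies between two of these $p$ cells. All other wall functions vanish on $B$. An inner function $\ell^{ij}$ vanishes at $u_l$ for $l\ne i,j$. It does not vanish at $u_i$, since it would then be nonnegative on all of $T$. Scale it so that $\ell^{ij}(u_i)=-1$ and $\ell^{ij}(u_j)=1$.

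The restrictions of the inner functions to $B$ are nonzero and pairwise nonparallel. Hence no short relation involves both inner and other walls, and translating the inner walls alone is a parallel motion. It vanishes on $E(y)$, so the inner functions span a space $\Lambda$ of dimension at most $p-1$. Since $\mathcal P$ is essential, the restriction map $\Lambda\to B^*$ is onto, and is therefore an isomorphism.

Choose $g^i\in\Lambda$ with $g^i(u_i)=1/p-1$ and $g^i(u_l)=1/p$ for $l\ne i$. Then $\ell^{ij}=g^i-g^j$ for inner walls. The remaining inequalities in (4) for $P^i$ hold throughout $T=P^i+Ru_i$. Thus $P^i$ contains $\{x\in T\mid g^i(x)=\max_jg^j(x)\}$. These closed sets cover $T$, and an interior point of a cell lies in no other cell. So the inclusions are equalities. □

For positive deficiency we count first-order deformations.

**Definition 3.1 (Variation)** *A variation of a conic partition is a family $(\dot\ell_e)_{e\in E}$ in $V^*$ such that*

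$$\sum c_e\ell_e=0\quad\Longrightarrow\quad\sum c_e\dot\ell_e\in\operatorname{span}\{\ell_e\mid c_e\ne0\}.\tag{9}$$

*The variations form a linear space that includes all rescalings $\dot\ell_e=t_e\ell_e$. Its dimension minus $|E|$ is denoted by $\tau(\mathcal P)$.*

For the next two lemmas, let $\mathcal P$ be essential with $\rho\ge2$, and fix a node $u$. We shall rebuild $\mathcal P$ from $\mathcal P_u$ one wall at a time. For $E(u)\subset H\subset E$, let $L_0(H)$ consist of the elements of $L(H)$ that vanish on $E(u)$.

Call a wall $z\notin H$ *forced by $H$* in either of the following cases:

(i) $\ell_z$ is parallel to $\ell_e$ for some $e\in H$.

(ii) There are representations $\ell_z=c_1\ell_{e_1}+c_2\ell_{e_2}=c_3\ell_{e_3}+c_4\ell_{e_4}$ by walls of $H$, in which the two pairs span different planes, and
$$c_1s_{e_1}+c_2s_{e_2}=c_3s_{e_3}+c_4s_{e_4}\quad\text{for all }s\in L_0(H).$$

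A forced wall remains forced when other walls are added to $H$.

**Lemma 3.1 (Saving from Forced Walls)** *Order the $W$ walls outside $E(u)$. Suppose that $Z$ of them are forced by $E(u)$ together with their predecessors. Then*

$$\tau(\mathcal P)\le\tau(\mathcal P_u)+(\rho-2)f(\mathcal P,u)+W-Z,$$

*where $\mathcal P_u$ is regarded as a partition of $V$.*

**Proof.** Write $f=f(\mathcal P,u)$. Let $X_H$ be the space of variations with $(\dot\ell_e(v))_{e\in H}\in L_0(H)$ for all $v\in V$. Then $X_{E(u)}$ is the kernel of restriction to $E(u)$, and $\dim X_E\le\rho f$.

Add a wall $z$ to $H$. The space $L_0(H\cup\{z\})$ is cut out of $L_0(H)\oplus R$ by

$$q=1+\dim L_0(H)-\dim L_0(H\cup\{z\})$$

short relations, and any given short relation involving $z$ may be taken as one of them. The same relations cut $X_{H\cup\{z\}}$ out of $X_H$. By (9), each imposes at most two scalar conditions.

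If $z$ is forced, one of them can be chosen to impose at most one condition. In case (i) this is immediate from (9). In case (ii), on $X_H$ we have

$$\dot\ell_z-c_1\dot\ell_{e_1}-c_2\dot\ell_{e_2}=\dot\ell_z-c_3\dot\ell_{e_3}-c_4\dot\ell_{e_4}.$$

By (9), this functional lies in both planes, and hence on the line $R\ell_z$.

The numbers $q$ sum to $W-f$. Thus $\dim X_{E(u)}\le\rho f+2(W-f)-Z$. The restrictions of variations to $E(u)$ have dimension at most $\tau(\mathcal P_u)+|E(u)|$. Add the two bounds and subtract $|E|$. □

The central step is to show that high rank produces many forced walls or nonadjacent pairs. We refer to cells by their indices.

Fix a cell $a$ missing $u$, and a set $S$ of other cells missing $u$. Let $H_0$ consist of all walls between cells outside $S\cup\{a\}$. In a list of such cells, call $b$ *good* if it is not adjacent to $a$, or if its wall with $a$ is forced by $H_0$ together with the walls between $a$ and the predecessors of $b$.

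**Lemma 3.2 (Existence of Good Cells)** *The cells outside $S\cup\{a\}$ can be listed so that at least $\rho-2-|S|-\theta(\mathcal P)$ are good. If all of them contain $u$, the term $\theta(\mathcal P)$ can be omitted.*

**Proof.** For $x\in P^a$, let $r(x)$ be the rank of $\mathcal P_x$, and put $S(x)=S\cap I(x)$ and $A(x)=I(x)\setminus(S\cup\{a\})$. We show by induction on $r(x)$ that $A(x)$ can be listed with at least

$$r(x)-2-|S(x)|-\theta(\mathcal P_x)\tag{10}$$

good members, the last term being omitted for the second assertion. The lemma is the case $x=0$. There is nothing to prove if $r(x)\le2$.

Let $r(x)\ge3$, and work in the essential quotient of $\mathcal P_x$, keeping the names of the cells. A node $y$ in its cell $a$ gives a point $x'=x+\varepsilon y$ with $r(x')=r(x)-1$. List $A(x')$ first, by induction. Neither $|S(x)|$ nor $\theta(\mathcal P_x)$ increases on passing to $x'$. So it suffices to find $y$ with one of these properties:

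(A) Some cell of $S(x)$ misses $y$.

(B) Some $b\in A(x)$ misses $y$ and is good when placed last in $A(x)$.

(C) $\theta(\mathcal P_{x'})<\theta(\mathcal P_x)$.

For the second assertion we must obtain (A) or (B).

*Case 1. The cell $a$ is not pointed.* Take a minimal nonzero saturated subspace $B$ of its lineality space. Nodes positively span $B$, so (A) is available unless every cell of $S(x)$ contains $B$.

Suppose they all do. Take a node $y\in B$ and a cell $b$ missing it. Then $b\in A(x)$. If $b$ is not adjacent to $a$, (B) holds. Otherwise, let $p$ be a relative interior point of their wall. The ray $p+ty$, $t\ge0$, stays in one facet of cell $a$ and eventually leaves cell $b$. It therefore meets another wall in that facet, between $a$ and some cell $i$. If $i$ were in $S(x)$, it would contain $B$ and hence $p$, which is impossible. So $i\in A(x)$, and (B) holds by (i).

*Case 2. The cell $a$ is pointed.* It is generated by nodes, so every other cell misses one of its nodes. This gives (A) if $S(x)\ne\emptyset$. If $S(x)=\emptyset$, it gives (B) as soon as some cell is good when placed last. We may therefore assume that:

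- $S(x)=\emptyset$, and $a$ is adjacent to all other cells of $\mathcal P_x$;
- no wall function of $a$ in $\mathcal P_x$ is parallel to that of another wall in $E(x)\cup E(u)$.

Take a node $y$ on an extreme ray of cell $a$, and a face $G$ of that cell of codimension three with $y\notin G$. Then $y\notin\operatorname{span}G$. By Lemma 2.1(a), $G$ is a finite union of sets $F(p)$, so some $p\in G$ has $N(p)=\operatorname{span}G$. Let $\mathcal Q$ be the local partition at $p$. It has rank three. Let $J$ be its number of cells and $H$ its set of walls.

View the essential quotient of $\mathcal Q$ on the two-dimensional sphere. Cell $a$ is a polygon with $J-1$ sides, each a single wall. Any other cell meets $a$ in exactly one side. So each corner lies in exactly three cells, and carries a short relation with three nonzero coefficients.

The walls not involving $a$ form a graph on the sphere. It has no cycle, since a cycle would separate $a$ from a cell adjacent to it. It is thus a forest whose leaves are the $J-1$ corners and whose other vertices have degree at least three.

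Root each tree at a leaf. An element of $L$ has one free value on the first edge. It has at most one further free value at each interior vertex, because the wall functions there have rank two. A tree with $l$ leaves has at most $l-2$ interior vertices. So the forest carries at most $J-2$ free values.

Fix a side $z$ of the polygon. By the corner relations, the values on the forest and on one other side determine the values on all sides except $z$. Hence

$$\dim L(H\setminus\{z\})\le J-1.\tag{11}$$

The two corners of $z$ give representations of $\ell_z$ in two different planes.

Suppose first that $\theta(\mathcal Q)=0$. The restriction $L(H)\to L(H\setminus\{z\})$ is injective, so it is onto by (11). The two representations therefore agree on $L(H\setminus\{z\})$. Thus $z$ is forced when placed last, and (B) is available.

Suppose next that $\theta(\mathcal Q)>0$. The point $y$ determines a point of the polygon. It lies in $l\le3$ cells of $\mathcal Q$, and the walls through it have rank $l-1$. Translations show that the restriction of $L(H)$ to these walls has rank at least $l-1$. Consequently

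$$f(\mathcal Q,y)\le\dim L(H)-(l-1)<J-l=c(\mathcal Q,y).$$

Corollary 2.1(b) gives (C). This proves the first assertion.

For the second assertion we show that $z$ is forced regardless of $\theta(\mathcal Q)$. Every cell $b\ne a$ of $\mathcal Q$ now comes from a cell of $\mathcal P$ containing $u$, so the forest lies in $E(u)$. Moreover $\ell^{ab}(u)\ne0$. Otherwise the corresponding facet of $P^b$ would contain a wall through $u$, whose function would be parallel to $\ell^{ab}$.

An element of $L(H\setminus\{z\})$ that vanishes on the forest is determined by its value on one side. It is therefore a multiple of the translation by $u$. The two representations of $\ell_z$ agree on translations, so (ii) holds and (B) is available. □

The two lemmas combine as follows.

**Theorem 3.2 (Variations of a Conic Partition)** *A conic partition of an $N$-dimensional space, with $K\ge2$ cells, rank $\rho$ and deficiency $\delta$, satisfies*

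$$\tau(\mathcal P)\le\rho N-1+\delta K.\tag{12}$$

*If one cell is a halfspace and $\rho\ge2$, the right side can be lowered by one.*

**Proof.** Let $\Lambda$ be the span of the wall functions. By (9), a variation induces a linear map $\Lambda\to V^*/\Lambda$. These maps have dimension $\rho(N-\rho)$, and the variations inducing zero are those of the essential quotient. It therefore suffices to treat $N=\rho$.

We use induction on $\rho$. For $\rho=1$ there are two cells and $\tau=0$.

For $\rho\ge2$, take a node $u$, which exists by Lemma 2.1(d). Write $c=c(\mathcal P,u)$ and $f=f(\mathcal P,u)$, and put $\Delta=c-f\ge0$. The partition $\mathcal P_u$ has rank $\rho-1$ and deficiency

$$\delta'=K-c-\rho=\delta-c+1\ge0.$$

Translations restrict to a space of dimension $\rho-1$ on $E(u)$. So $\dim L(E)\ge f+\rho-1$, which gives

$$\theta(\mathcal P)\le\delta'+\Delta.\tag{13}$$

Add the $c$ missing cells one at a time, each with its walls to the cells already present. Order these walls by Lemma 3.2, taking $S$ to be the set of cells still to come. Suppose $l$ cells are still to come. By (13), there are at least $(\rho-2-l-\Delta)_+-\delta'$ good cells. For the first cell added, the second assertion of the lemma removes the term $\delta'$. The total number $\Gamma$ of good pairs thus satisfies

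$$\begin{aligned}\Gamma&\ge\sum_{l=0}^{c-1}(\rho-2-l-\Delta)_+-(c-1)\delta'\\&\ge\sum_{l=0}^{f-1}(\rho-2-l-\Delta)-(c-1)\delta'\\&\ge(\rho-2)f-\binom c2-(c-1)\delta'.\end{aligned}\tag{14}$$

There are $c(K-c)+\binom c2$ pairs involving an added cell, and each good pair is either nonadjacent or a forced wall. So in Lemma 3.1 we have $W-Z\le c(K-c)+\binom c2-\Gamma$. By induction,

$$\begin{aligned}\tau(\mathcal P)&\le(\rho-1)\rho-1+\delta'(K-c)+c(K-c)+c(c-1)+(c-1)\delta'\\&=\rho^2-1+(\delta'+c)K-(\rho+\delta'+c)\\&=\rho^2-1+\delta K.\end{aligned}$$

Now let one cell be a halfspace. If some node lies outside it, choose that node as $u$ and add the halfspace last. All its wall functions are parallel, so at least $K-2\ge\rho-1$ of its pairs are good. At most $\rho-2$ were credited to it in (14), and the bound improves by one.

Such a node exists when $\rho=2$. If none exists, then $\rho\ge3$ and $u$ lies on the boundary of the halfspace. In that case $\mathcal P_u$ also has a halfspace as a cell, and the improvement follows by induction. □

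We return to partitions of $R^n$. The *normal rank* of such a partition is the dimension of the span of the normal vectors of its walls.

**Theorem 3.3 (Dimension of the Family of Convex Partitions)** *Let $n,k\ge2$.*

*(a) Every convex partition of $R^n$ into $k$ cells has normal rank at most $k-1$. If equality holds, the partition is nested.*

*(b) The partitions of normal rank $k-1-\delta$ form a family of dimension at most $d(n,k)-\delta(n-k)$.*

*(c) If $n\ge k$, then $D(n,k)=d(n,k)$. If $n>k$, the nonregular partitions have dimension at most $d(n,k)-1$.*

**Proof.** Place $R^n$ in $R^{n+1}$ as the plane $x_0=1$. Take the closed cone over each cell, and add the halfspace $x_0\le0$. The wall functions of this conic partition are the homogenized original ones and at least one copy of $x_0$. If the normal rank is $k-1-\delta$, it has $K=k+1$ cells, rank $k-\delta\ge2$, and deficiency $\delta$.

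(a) Corollary 2.1 gives $\delta\ge0$. If $\delta=0$, apply Theorem 3.1 and restrict each split to $x_0=1$, discarding pieces whose interiors miss that plane. Each split restricts to a split or has no effect.

(b) Stratify the family into smooth manifolds on which the adjacency graph of the conic partition, and the rank of every subset of its wall functions, are constant. Along a smooth curve in a stratum, any relation among wall functions extends to a smooth family of relations on the same walls. Differentiation gives (9). So tangent vectors are variations, and by normalization no nonzero tangent vector is a rescaling.

Let $e$ be a wall with function $x_0$. The map $\dot\ell\mapsto\dot\ell_e+Rx_0$ from variations to $V^*/Rx_0$ is onto, because applying any linear map of $V^*$ to all wall functions gives a variation. Tangent vectors and rescalings lie in its kernel. By Theorem 3.2, the stratum has dimension at most

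$$\tau-n\le(k-\delta)(n+1)-2+\delta(k+1)-n=d(n,k)-\delta(n-k).$$

(c) The first assertion follows from (a), (b) and (2). For the second, partitions with $\delta\ge1$ are covered by (b), and the others are nested.

A split into $p$ cells depends on at most $(n+1)(p-1)-1$ parameters, since adding a common affine function or applying a common positive factor does not change it. The numbers $p-1$ sum to $k-1$. So the partitions made by $q$ splits have dimension at most $(n+1)(k-1)-q$. A nonregular one has $q\ge2$. □

The condition on $n$ cannot be relaxed by more than an additive constant.

**Theorem 3.4 (Sharpness of the Threshold)** *If $2\le n\le k-6$, then $D(n,k)\ge d(n,k)+2$.*

**Proof.** For $n=2$ this follows from $D(2,k)=4k-7$. Let $n\ge3$. Take an $n$-simplex with barycentric coordinates $b_1,\ldots,b_{n+1}$, and put $g_i=b_i-\frac25$ for $i=1,\ldots,4$. No three $g_i$ are nonnegative at one point of the simplex. For each pair $i\ne j$ there is an interior point $x^{ij}$ where $g_i=g_j=0$ and the other two are negative.

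By small truncations of vertices, obtain a polytope

$$Q=\{x\mid h_l(x)\ge0,\ l=1,\ldots,k-5\}$$

with exactly $k-5\ge n+1$ facets and with all $x^{ij}$ in its interior. These properties persist under small perturbations of the affine functions $g_i$ and $h_l$, the points $x^{ij}$ being moved slightly.

The maximum of $0,-h_1,\ldots,-h_{k-5}$ gives a regular partition consisting of $Q$ and $k-5$ outer cells. Choose numbers $\lambda_{ij}=1/\lambda_{ji}>0$ and replace $Q$ by the five convex sets

$$Q^0=\{x\in Q\mid g_i(x)\le0\text{ for all }i\},$$

$$Q^i=\{x\in Q\mid g_i(x)\ge0,\ g_i(x)\ge\lambda_{ij}g_j(x)\text{ for all }j\ne i\},\qquad i=1,\ldots,4.$$

Their interiors are disjoint. They cover $Q$, because at most two $g_i$ are positive at any of its points. Near $x^{ij}$, the sets $Q^0,Q^i,Q^j$ are three sectors with walls $g_i=0$, $g_j=0$ and $g_i=\lambda_{ij}g_j$. We thus have a convex partition into $k$ cells.

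Fix the norm of each $g_i$. The partition then determines all $g_i$ and all $\lambda_{ij}$, which account for $4n+6$ parameters. It also determines each $h_l$ up to a positive factor. When two facets of $Q$ meet in codimension two, the corresponding outer cells have the wall $h_l=h_{l'}$, which determines the ratio of their factors. The facet adjacency graph is connected, so only one common factor remains undetermined. The family therefore has dimension

$$(n+1)(k-5)-1+4n+6=d(n,k)+2.\qquad\square$$

## 4 Consequences for the Linear Program

By [4, Theorem 2.2], the linear program of Bennett and Mangasarian separates the sets $\mathcal A^i$ exactly when (1) is solvable. Our first consequence requires no assumption on how the points are drawn.

**Theorem 4.1 (Convex Separation of Full Rank)** *If $k$ nonempty finite sets in $R^n$, $n,k\ge2$, are separated by a convex partition of normal rank $k-1$, then they are piecewise-linear separable.*

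**Proof.** By Theorem 3.3(a) the partition is nested. We follow its splits, assigning to each current cell an affine function that is strictly the largest at all data points in that cell. Start with the zero function on $R^n$. When a cell with function $g$ is split by $g^1,\ldots,g^p$, assign $g+\varepsilon g^i$ to its pieces. The comparisons within that cell are correct for every $\varepsilon>0$. The finitely many earlier strict inequalities persist for small $\varepsilon$. □

A *labeling* of a finite set is an ordered division of it into $k$ nonempty subsets.

**Theorem 4.2 (Zero-One Law)** *Fix $n,k\ge2$ and put $D=D(n,k)$. Draw $m$ independent points from a density on $R^n$ that is bounded away from zero on some ball. Let $\pi_m$ be the fraction of their convexly separable labelings that are piecewise-linear separable. There is a constant $C$, depending on $n$, $k$ and the density, such that with probability tending to one as $m\to\infty$,*

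$$\pi_m\ge1-C\,\frac{(\log m)^D}{m^{\,n-k}}\quad\text{if }n>k,\qquad\qquad \pi_m\le C\,\frac{(\log m)^D}{m^2}\quad\text{if }n\le k-6.$$

**Proof.** On a fixed real variety of dimension $q$, any $s$ polynomials of bounded degree realize $O(s^q)$ sign patterns [3]. By (4), the labeling produced by a partition is determined by its adjacency graph and the signs of its wall functions at the $m$ points. Passing to Zariski closures, we see that a fixed semialgebraic family of dimension $q$ produces $O(m^q)$ labelings.

If $n>k$, Theorem 4.1 shows that a convexly separable labeling violating (1) comes from a partition with $\delta\ge1$. By Theorem 3.3 there are $O(m^{D-(n-k)})$ such labelings. If $n\le k-6$, Theorem 3.4 shows that there are $O(m^{D-2})$ piecewise-linear separable labelings. It remains to produce at least a constant multiple of $(m/\log m)^D$ convexly separable labelings.

Take a smooth $D$-dimensional family with a fixed adjacency graph, and a member $\mathcal P$. After a homothety of the family, every wall of $\mathcal P$ meets the interior of the given ball. Inside that ball, choose for each wall a small closed ball centered at a relative interior point of the wall and disjoint from all cells but its two. By (4), in nearby members of the family this small ball is still divided between the same two cells by their wall alone.

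Within the small ball, nearby walls are graphs of affine functions over the original wall. The volume between two such graphs over a fixed disc is a norm of the difference of the functions. Consequently, two members of a sufficiently small neighborhood of $\mathcal P$, at distance at least $\eta$ from each other, assign different labels on a set of probability at least $c\eta$, for a constant $c>0$.

For small $\eta$, choose on the order of $\eta^{-D}$ members of this neighborhood at mutual distances at least $\eta$. The probability that some two of them label the sample identically is $O(\eta^{-2D}\exp(-c\eta m))$. This tends to zero for $\eta=C'(\log m)/m$ with $C'$ large.

Almost surely no sample point lies on a wall of a chosen partition. Each cell contains a fixed set of positive probability throughout the neighborhood, so all $k$ classes are nonempty with probability tending to one. This gives the required labelings. □

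**Remark 4.1** *Theorem 4.2 does not cover the six values $k-5\le n\le k$. At $n=k$, Theorem 3.3 determines $D(n,k)$ but does not exclude nonregular families of the same dimension.*
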